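# Privacy-preserving equivariant regression: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-influence M-estimator can be released privately by adding noise proportional to its gross-error sensitivity. Avella-Medina, who developed this approach, asked whether standardized influence functions would give better private estimators. In linear regression, standardization makes the released estimator affine equivariant. We determine exactly how private an equivariant estimator can be. For $n$ observations on $p\to\infty$ Gaussian covariates, the critical privacy level is
$$\varepsilon^*=\log\Big\{1+\frac{p/n}{\mathbb E(1-p/n-Z^2)_+}\Big\},\qquad Z\sim N(0,1).$$
Below $\varepsilon^*$, every equivariant $(\varepsilon,\delta)$-differentially private estimator with small $\delta$ declines to answer with probability tending to one, however much noise it adds. Above $\varepsilon^*$, we construct one that answers half of the time, has exponentially small $\delta$, and has prediction error $O_P(\sigma\sqrt{\log p})$. When $p\ll n$, the critical sample size is $\sqrt{\pi e/2}\,p/\varepsilon$. We also show that Gaussian noise misses the threshold by a factor of order $\log(1/\delta)$, and that equivariant confidence regions of any size need of order $p^{3/2}/\varepsilon$ observations.

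## 1 Introduction

Differential privacy requires that the distribution of a published statistic change little when one record is replaced (Dwork et al., 2006). Robust statistics studies a similar kind of stability, and Avella-Medina (2021) built on this similarity a general method for parametric inference. For an M-functional $T$ with empirical gross-error sensitivity $\gamma(T,F_n)$, he releases
$$T(F_n)+\gamma(T,F_n)\frac{5\sqrt{2\log n\log(2/\delta)}}{\varepsilon n}\,Z_p,\qquad Z_p\sim N(0,I_p).\tag{1}$$

Two features of this mechanism invite improvement. First, the noise is spherical. The worst determined direction of the parameter sets the noise level in all directions, and the output depends on the coordinates chosen by the analyst. The classical remedy is to standardize the influence function (Hampel et al., 1986, Chapter 4), and Section 6 of Avella-Medina's paper proposes this as a direction for future work. Second, his Theorem 1 proves privacy only above a minimum sample size that grows with $p$ and $1/\varepsilon$. One might hope to remove that restriction by adding more noise.

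We show that in linear regression these two improvements are incompatible. A standardized mechanism is equivariant, and equivariance alone imposes a minimum sample size. We find this sample size exactly.

### 1.1 Our contribution

**(a)** We prove a finite-sample lower bound for all regression and affine equivariant estimators (Theorem 1). It assumes nothing about accuracy, and it allows the estimator to output "No Reply". It rests on the fact that every equivariant estimator overfits the design exactly as least squares does.

**(b)** We construct an equivariant estimator that attains the bound (Theorems 2 and 3). It subsamples the records and draws from a pseudo-posterior that is nearly uniform on a polytope. The bounds match, including the constant, whenever $p\to\infty$ and $p/n\to\kappa\in[0,1)$. The threshold is essentially free of $\delta$.

**(c)** We identify two further costs of standardization. An equivariant mechanism that adds Gaussian noise and replies with high probability needs $n\gtrsim p\log(\varepsilon/\delta)/\varepsilon$, however the noise is calibrated (Theorem 4). An equivariant variance estimate or confidence region needs $n\gtrsim p^{3/2}/\varepsilon$, however conservative it is (Theorem 5).

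### 1.2 Related work

Dwork and Lei (2009) and Chaudhuri and Hsu (2012) connected privacy with robust estimation. Private mean estimators that adapt to an unknown covariance were introduced by Brown et al. (2021) and made efficient by Brown, Hopkins and Smith (2023) and Kuditipudi, Duchi and Haque (2023). For regression, see Liu, Kong and Oh (2022), Brown et al. (2024) and Anderson et al. (2025). The best of these guarantees require a sample size of order $p/\varepsilon$, up to unspecified constants or logarithms. The rescaled Gaussian mechanism of Brown, Hopkins and Smith requires order $p\log(1/\delta)/\varepsilon$.

Existing lower bounds concern accuracy. Cai, Wang and Zhang (2021) obtain errors of order $p/(n\varepsilon)$. Narayanan (2023) shows that a small relative spectral error for a covariance matrix takes about $p^{3/2}/\varepsilon$ observations. Gaucher et al. (2026) quantify the cost of an unknown covariance in Euclidean mean estimation. Such bounds place no restriction on an estimator that adds enough noise. Dwork, Tankala and Zhang (2024) compute the exact errors of particular private algorithms when $p/n$ is constant. We know of no earlier bound on privacy that follows from equivariance alone, nor of an exact threshold of the kind proved here. Equivariance is known to limit breakdown points (Davies and Gather, 2005) and the accuracy of robust mean estimators (Chen and Cherapanamjeri, 2023).

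Our proofs borrow several ideas. The lower bounds are tracing attacks in the sense of Dwork et al. (2015). Subsampling has been used before to obtain privacy from procedures that are not themselves private (Chaudhuri and Mishra, 2006; Li, Qardaji and Su, 2012). Our pseudo-posterior has the form of an exponential mechanism (McSherry and Talwar, 2007), with an unbounded loss. Its normalization is a deletion-only version of the smooth bounds of Nissim, Raskhodnikova and Smith (2007). Its analysis is a leave-one-out argument of the type used for the perceptron by Shcherbina and Tirozzi (2003) and for robust regression by El Karoui et al. (2013).

### 1.3 Organization of the paper

Section 2 gives the definitions. Section 3 establishes the threshold. Section 4 treats Gaussian noise and confidence regions, and Section 5 lists open questions. All proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_\Sigma^2=v^T\Sigma v$, and $x_+=\max(x,0)$. Throughout, $Z$ is standard normal with density $\varphi$, and $=_d$ denotes equality in distribution.

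## 2 Preliminaries

### 2.1 Differential privacy

A data set $\mathcal D=(X,y)$ consists of $n$ records $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, where $2\le p\le n$. Two data sets are neighbors if they differ in one record. As suggested in Section 3.1 of Avella-Medina (2021), a mechanism may output "No Reply", written $\perp$.

**Definition 1.** A randomized function $A$ is *$(\varepsilon,\delta)$-differentially private* if $\mathbb P(A(\mathcal D)\in\mathcal O)\le e^\varepsilon\mathbb P(A(\mathcal D')\in\mathcal O)+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all measurable $\mathcal O$.

Integrating over level sets gives, for $0\le f\le L$,
$$\mathbb Ef(A(\mathcal D))\le e^\varepsilon\,\mathbb Ef(A(\mathcal D'))+\delta L.\tag{2}$$
Applying this to positive and negative parts gives, for $|f|\le L$,
$$|\mathbb Ef(A(\mathcal D))-\mathbb Ef(A(\mathcal D'))|\le(e^\varepsilon-1)\,\mathbb E|f(A(\mathcal D'))|+2\delta L.\tag{3}$$

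### 2.2 Equivariance

In the *normal model* the records are independent, with $x_i\sim N(0,\Sigma)$ and $y_i\mid x_i\sim N(x_i^T\beta,\sigma^2)$. The *standard model* is the case $(\beta,\Sigma,\sigma)=(0,I,1)$.

**Definition 2.** A randomized estimator $A$ with values in $\mathbb R^p\cup\{\perp\}$ is *equivariant* if, for all $b\in\mathbb R^p$ and all invertible $B$,
$$A(X,y+Xb)=_dA(X,y)+b\qquad\text{and}\qquad A(XB,y)=_dB^{-1}A(X,y).$$
It is *fully equivariant* if also $A(X,cy)=_dcA(X,y)$ for all $c>0$. These operations leave $\perp$ fixed. The *reply probability* $R(A)$ is the probability that $A(\mathcal D)\ne\perp$ under the standard model.

An equivariant estimator has the same reply probability for all $\beta$ and $\Sigma$.

### 2.3 Examples

**Example 1: Standardized Gaussian mechanisms.** Let $\hat\Sigma$ be an affine equivariant scatter matrix of the covariates. Let $T$ be a Mallows estimator whose weights depend on $x$ through $x^T\hat\Sigma^{-1}x$, with concomitant scale $\hat\sigma$. The information matrix is estimated by $J=\hat\Sigma/\hat\sigma^2$, and the information-standardized sensitivity is $\gamma_J=\sup_{x,y}\|\mathrm{IF}(x,y;T,F_n)\|_J$. The standardized version of (1) is
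$$T(F_n)+c\,\gamma_J\,J^{-1/2}Z_p.$$
It is fully equivariant for every multiplier $c=c(n,p,\varepsilon,\delta)$, and remains so if an invariant test decides whether to reply. Mechanism (1) itself is not affine equivariant.

**Example 2: Elemental fits.** Choose $p$ records at random and release the hyperplane through them, or $\perp$ if they do not determine one. This estimator is fully equivariant and $(0,p/n)$-differentially private. Lower bounds are therefore possible only for $\delta<p/n$.

## 3 Equivariant private estimation

For $\kappa\in[0,1)$ define
$$a(\kappa)=\mathbb E(1-\kappa-Z^2)_+,\qquad\varepsilon^*(\kappa)=\log\{1+\kappa/a(\kappa)\}.$$
The function $\varepsilon^*$ increases continuously from $0$ to $\infty$. Since $a(0)=2\varphi(1)$, we have $\varepsilon^*(\kappa)\sim\sqrt{\pi e/2}\,\kappa$ as $\kappa\to0$.

### 3.1 A lower bound

**Theorem 1.** Let $\kappa=(p-1)/n$ and $0\le\varepsilon<\varepsilon^*(\kappa)$, and put $\Delta=a(\kappa)\{e^{\varepsilon^*(\kappa)}-e^\varepsilon\}$. Every equivariant $(\varepsilon,\delta)$-differentially private estimator satisfies
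$$R(A)\le\frac{5e^\varepsilon\log(4/\Delta)}{a(\kappa)\,\Delta}\,\delta.$$

To see why noise cannot help, let $v=\hat\beta-\beta$. For a new covariate vector $x$, the ratio $(x^Tv)^2/\|v\|_\Sigma^2$ has mean one. We show that its sum over the sample is exactly $\chi^2_{n-p+1}$ for every equivariant estimator. Adding equivariant noise changes the length of $v$ but leaves this discrepancy intact, and the discrepancy reveals membership in the sample.

### 3.2 A general construction

The proof of Theorem 1 suggests what an optimal mechanism must do. Each record should multiply the output density by one of two values, the larger one on a slab around its own hyperplane. The difficulty is to normalize such a density without spending more privacy. Subsampling resolves it, because it turns a one-sided stability condition into differential privacy.

Suppose that every finite collection of records $\mathcal S$ is assigned a measure $\mu_{\mathcal S}$ on the output space, of total mass at most one.

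**Condition 1.** There are an integer $m\ge1$ and a number $\tau\in(0,1]$ such that $\mu_{\mathcal S}=0$ if $|\mathcal S|<m$, and $\mu_{\mathcal S\cup\{z\}}\le\tau^{-1}\mu_{\mathcal S}$ for every record $z$ if $|\mathcal S|\ge m$.

The mechanism $A_\mu$ keeps each record independently with probability $q\in(0,1)$. Given the resulting subsample $\mathcal S$, it draws its output from $\frac12\mu_{\mathcal S}$ and assigns the remaining probability to $\perp$.

**Theorem 2.** Under Condition 1, $A_\mu$ is $(\varepsilon,\delta)$-differentially private with
$$e^\varepsilon=1+\frac{q}{(1-q)\tau},\qquad\delta=\mathbb P\{\mathrm{Bin}(n-1,q)=m-1\}.$$

Condition 1 is easy to enforce. Let $w_{\mathcal S}\ge0$ be functions that decrease pointwise as records are added, with integrals $W_{\mathcal S}\in(0,\infty]$. For $|\mathcal S|\ge m$ put
$$N_{\mathcal S}=\max\big\{\tau^{|\mathcal S\setminus\mathcal T|}\,W_{\mathcal T}:\ \mathcal T\subseteq\mathcal S,\ |\mathcal T|\ge m\big\}.\tag{4}$$
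Then $N_{\mathcal S}\ge W_{\mathcal S}$ and $N_{\mathcal S\cup\{z\}}\ge\tau N_{\mathcal S}$. Hence the densities $w_{\mathcal S}/N_{\mathcal S}$, read as zero if $N_{\mathcal S}=\infty$ or $|\mathcal S|<m$, satisfy Condition 1. We call them the *$\tau$-normalization* of $w$. No mass is lost when the maximum in (4) is attained at $\mathcal T=\mathcal S$. Checking this involves only deletions from the observed sample, so arbitrary added records need no analysis.

### 3.3 An estimator that attains the bound

Fix $\kappa\in[0,1)$ and a small $\eta>0$. Let $t=1-\kappa$ and
$$\rho(z)=\eta z^2+\eta^{-1}(|z|-\sqrt t)_+^2,\qquad g=e^{-\rho}.$$
Thus $g$ is a log-concave approximation to the indicator of $\{z^2\le t\}$. Define
$$G(r)=\mathbb Eg(rZ),\qquad H(r)=1-\frac{\mathbb E[Z^2g(rZ)]}{G(r)},\qquad h=H(1).$$
We use the tuning constants
$$q=\frac p{nh},\quad m=\Big\lceil\frac{(1-\alpha)p}h\Big\rceil,\quad\tau_1=e^{-\eta},\quad\tau_2=e^{-3\eta}G(1),\quad\Lambda=C_\Lambda\sqrt{\log p},$$
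where $\alpha$ and $C_\Lambda$ depend only on $(\kappa,\eta)$ and are specified in the proof. Let $\hat\sigma_{\mathcal S}^2=p^{-1}\min_b\sum_{i\in\mathcal S}(y_i-x_i^Tb)^2$, which increases with $\mathcal S$. The measure $\mu_{\mathcal S}$ generates a scale $s$ and then a coefficient vector $b$:

1. The density of $s>0$ is the $\tau_1$-normalization of $s^{-2}\,\mathbf 1\{s\ge\Lambda\hat\sigma_{\mathcal S}\}$.
2. Given $s$, the density of $b$ is the $\tau_2$-normalization of
$$w_{\mathcal S,s}(b)=\exp\Big\{-\sum_{i\in\mathcal S}\rho\Big(\frac{y_i-x_i^Tb}s\Big)\Big\}.$$

The product of the two densities satisfies Condition 1 with $\tau=\tau_1\tau_2$. We write $(\hat s,\hat\beta)$ for the output of $A_\mu$.

**Theorem 3.** Let $p\to\infty$, $p/n\to\kappa\in[0,1)$ and $\zeta>0$. The constants can be chosen so that the following hold for some $c>0$.

(i) For large $p$, the mechanism $A_\mu$ is $\big((1+\zeta)\varepsilon^*(p/n),\,e^{-cp}\big)$-differentially private, and $\hat\beta$ is fully equivariant.

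(ii) $R(A_\mu)\to1/2$.

(iii) Under any normal model and conditionally on a reply, $\|\hat\beta-\beta\|_\Sigma/\hat s\to1$ in probability and $\hat s=O_P(\sigma\sqrt{\log p})$.

(iv) There is a modification with $R\to1$ that satisfies (i) and (iii) with the value of $\varepsilon$ doubled.

Privacy holds for all neighboring data sets, with no bound on the covariates, the responses or the parameters. The normal model enters only in the statements on replies and accuracy.

### 3.4 The threshold

**Corollary 1.** Let $p\to\infty$, $p/n\to\kappa\in[0,1)$ and $\zeta\in(0,1)$. Assume that
$$\log(1/\delta)=o(p)\qquad\text{and}\qquad\delta=o\Big(\frac{p/n}{\log(en/p)}\Big).$$
Let $R^*$ be the supremum of $R(A)$ over all equivariant $(\varepsilon,\delta)$-differentially private estimators. Then $R^*\to0$ if $\varepsilon\le(1-\zeta)\varepsilon^*(p/n)$, and $\liminf R^*\ge1/2$ if $\varepsilon\ge(1+\zeta)\varepsilon^*(p/n)$.

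The range of $\delta$ extends to within a logarithm of the value in Example 2. It contains the common choice $\delta=n^{-2}$ whenever $\log n=o(p)$. Some values of the threshold are given below, with the subsampling rate obtained as $\eta\to0$.

| $p/n$ | 0.01 | 0.10 | 0.25 | 0.50 | 0.90 |
|---|---|---|---|---|---|
| $\varepsilon^*$ | 0.021 | 0.215 | 0.575 | 1.33 | 4.01 |
| $q$ | 0.014 | 0.136 | 0.323 | 0.592 | 0.931 |

## 4 Gaussian noise and private inference

### 4.1 The cost of Gaussian noise

The mechanisms of Example 1 cannot reach the threshold while replying with high probability.

**Theorem 4.** Let $A$ be equivariant and $(\varepsilon,\delta)$-differentially private, with $0<\delta<\varepsilon$. Suppose that, given $\mathcal D$ and a reply, its output is $N(T(\mathcal D),S(\mathcal D))$ with $S(\mathcal D)$ positive definite. Define $z_0$ by $\mathbb P(|Z|>z_0)=\delta/\varepsilon$. Then
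$$\frac{p-1}n\le\frac{12\varepsilon}{z_0^2}+\Big[\frac{6\{1-R(A)\}}{1-e^{-\varepsilon}}\Big]^{1/2}.$$

Since $z_0^2\sim2\log(\varepsilon/\delta)$ as $\delta/\varepsilon\to0$, such a mechanism needs $n\gtrsim p\log(\varepsilon/\delta)/\varepsilon$ once the last term is at most $(p-1)/(2n)$. In particular, if $p/n\to\kappa>0$ and $R(A)\to1$, then $\varepsilon$ must grow like $\log(1/\delta)$. The estimator of Theorem 3(iv) keeps $\varepsilon$ bounded even when $\delta$ is exponentially small.

### 4.2 Variance estimates and confidence regions

Wald inference also uses an estimate of the variance of $\hat\beta$. Releasing it equivariantly requires a larger power of $p$.

**Theorem 5.** Let $A$ be $(\varepsilon,\delta)$-differentially private. Suppose that its replies are either positive definite matrices, with $A(XB,y)=_dB^{-1}A(X,y)B^{-T}$, or compact sets of positive volume, with $A(XB,y)=_dB^{-1}A(X,y)$. If $n(e^\varepsilon-1)\le p^{3/2}/9$, then $R(A)\le27n\delta/p$.

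The covariance estimator of Brown, Hopkins and Smith (2023) shows that the exponent $3/2$ cannot be increased. For fixed $\varepsilon$ and $p\ll n\ll p^{3/2}$, one can therefore release an equivariant point estimate but no bounded equivariant confidence region.

## 5 Concluding remarks

Standardizing the influence function removes the dependence of a private estimator on the coordinates of the design. Its price is a minimum sample size that no amount of noise can lower, given by the curve $\varepsilon^*(p/n)$.

Several questions remain. At the sharp threshold our estimator replies with probability $1/2$. For a reply probability tending to one, we have only placed the threshold between $\varepsilon^*$ and $2\varepsilon^*$. Our error bound exceeds the known lower bounds, which are of order $\sigma$ in this regime, by a factor $\sqrt{\log p}$. Finally, the maximum in (4) runs over exponentially many subsets, and the estimator may decline to answer on contaminated data. It would be useful to reach the threshold with an estimator that is robust and runs in polynomial time.

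## Appendix A: proofs of the main results

We work under the standard model. In the proofs of Theorems 1, 4 and 5, the index $i$ is uniform on $\{1,\dots,n\}$, and $\mathcal D'$ is obtained from $\mathcal D$ by replacing record $i$ with an independent copy $(x',y')$.

### Proof of Theorem 1

Let $v=A(\mathcal D)$ and $v'=A(\mathcal D')$. We first check that $\mathbb P(v=0)=0$. Otherwise, by regression equivariance, $A$ would have an atom at $b$ under the model with $\beta=b$, for every $b$. These models are mutually absolutely continuous, so $v$ would have uncountably many atoms, which is impossible.

Write $t=1-\kappa$ and $a=a(\kappa)$. Then $\mathbb E(Z^2-t)_+=a+\kappa$ and $\Delta=a+\kappa-e^\varepsilon a\in(0,1)$. Put $L=2\log(4/\Delta)$, $Q(v,x)=(x^Tv)^2/\|v\|^2$, and
$$f_-(v,x)=\{t-Q(v,x)\}_+,\qquad f_+(v,x)=\min\big[\{Q(v,x)-t\}_+,L\big].$$
Both functions are set to zero when $v\in\{0,\perp\}$. Let $\theta=\mathbb Ef_-(v,x_i)$. Lemma 1 below, with $k=1$, gives $\mathbb E[\{Q(v,x_i)-t\}\mathbf 1\{v\ne\perp\}]=0$. Hence $\mathbb Ef_+(v,x_i)\le\theta$.

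Apply (2), conditionally on $(\mathcal D,\mathcal D',i)$, to the function $f_-(\cdot,x_i)f_+(\cdot,x')$, which takes values in $[0,L]$. This gives
$$\mathbb E[f_-(v,x_i)f_+(v,x')]\le e^\varepsilon\,\mathbb E[f_-(v',x_i)f_+(v',x')]+\delta L.\tag{5}$$
On the left, $x'$ is independent of $(v,x_i)$. Since $\mathbb P(Z^2>u)\le e^{-u/2}$, the left side equals
$$\theta\,\mathbb E\min\{(Z^2-t)_+,L\}\ge\theta(a+\kappa-2e^{-L/2})=\theta(a+\kappa-\Delta/2).$$
On the right, $x_i$ is independent of $(v',x')$, and $(v',x')=_d(v,x_i)$. The expectation there is thus $a\,\mathbb Ef_+(v,x_i)\le a\theta$. So (5) yields $\theta\Delta/2\le\delta L$.

A second application of (2) gives
$$aR(A)=\mathbb Ef_-(v',x_i)\le e^\varepsilon\theta+\delta\le\delta\Big\{1+\frac{4e^\varepsilon\log(4/\Delta)}\Delta\Big\},$$
which implies the claim. ∎

**Lemma 1.** Let $V(X,y)$ be a randomized function whose value is $\perp$ or a $p\times k$ matrix, almost surely of rank $k$. Assume that $V(XB,y)=_dB^{-1}V(X,y)$, and let $P$ be the orthogonal projection onto the column space of $V$. Under the standard model and conditionally on $V\ne\perp$,
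$$\sum_{j=1}^n\|Px_j\|^2\sim\chi^2_{k(n-p+k)}.$$

*Proof.* Let $M=X^TX$ and $U=XM^{-1/2}$. Then $M$, $U$ and $y$ are independent. By equivariance we may generate $V$ as $M^{-1/2}E$, where $E=V(U,y)$ is independent of $M$. Orthonormalizing the columns of $E$ does not change $P$, and then
$$\sum_j\|Px_j\|^2=\operatorname{tr}(PM)=\operatorname{tr}\{(E^TM^{-1}E)^{-1}\}.$$
For a fixed $E$ with orthonormal columns, $(E^TM^{-1}E)^{-1}$ is a $k\times k$ Wishart matrix with identity scale and $n-p+k$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). ∎

### Proof of Theorem 2

Let $\mathcal D$ and $\mathcal D'$ be neighbors, and let $z$ be the record of $\mathcal D$ in which they differ. Let $\mathcal S$ be the subsample of the $n-1$ common records, and put $\bar\mu=\mathbb E\mu_{\mathcal S}$. If $\perp\notin\mathcal O$, then
$$2\,\mathbb P(A_\mu(\mathcal D)\in\mathcal O)=(1-q)\bar\mu(\mathcal O)+q\,\mathbb E\mu_{\mathcal S\cup\{z\}}(\mathcal O).\tag{6}$$
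The inequality $\mu_{\mathcal S\cup\{z\}}\le\mu_{\mathcal S}/\tau$ holds unless $|\mathcal S|=m-1$, an event of probability $\delta$. So (6) lies between $(1-q)\bar\mu(\mathcal O)$ and $(1-q+q/\tau)\bar\mu(\mathcal O)+\delta$. The same bounds hold for $\mathcal D'$, and the privacy inequality follows for such $\mathcal O$.

The two probabilities of $\perp$ are at least $1/2$, and by (6) they differ by at most $q/2$. Their ratio is therefore at most $1+q\le e^\varepsilon$. Adding the two inequalities covers every $\mathcal O$. ∎

### Proof of Theorem 3

*Part (i).* Lemma 2 in Appendix B shows that $0<h<1$. By dominated convergence, as $\eta\to0$,
$$(h-\kappa)\tau_1\tau_2=e^{-4\eta}\,\mathbb E[(t-Z^2)g(Z)]\longrightarrow a(\kappa).$$
Fix $\eta$ so that the left side exceeds $a(\kappa)/(1+\zeta)$. For large $p$ we then have $q<1$, and Theorem 2 applies with
$$e^\varepsilon-1=\frac{p/n}{(h-p/n)\tau_1\tau_2}\le(1+\zeta)\frac{p/n}{a(p/n)}.$$
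Bernoulli's inequality gives $\varepsilon\le(1+\zeta)\varepsilon^*(p/n)$. Since $nq=p/h$, Chernoff's bound gives $\delta\le e^{-cp}$ for any fixed $\alpha\in(0,1)$.

Each transformation in Definition 2 induces a change of variables in $(s,b)$. At each of the two stages, this change multiplies the unnormalized measures of all subsets $\mathcal T$ by a common constant, which cancels in (4). This proves full equivariance.

*Parts (ii) and (iii).* By equivariance it suffices to treat the standard model. Take $\alpha,c_0,C_0,C_1$ from Proposition 1 in Appendix B. Set $C_\Lambda=C_1/c_0$ and $s_0=C_1\sqrt{\log p}$. The subsample size $\ell$ is independent of the records, and $p/\ell\to h$ in probability. We may therefore condition on $\ell$ and apply the proposition.

On the event in Proposition 1(a), the first-stage maximum in (4) is attained at $\mathcal T=\mathcal S$. The first-stage density is then the probability density
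$$\Lambda\hat\sigma_{\mathcal S}\,s^{-2}\mathbf 1\{s\ge\Lambda\hat\sigma_{\mathcal S}\}\le\frac{C_0}{c_0}\,s_0s^{-2}\mathbf 1\{s\ge s_0\}.\tag{7}$$
The right side is a constant multiple of a nonrandom probability density. By Fubini's theorem, an event whose probability tends to zero uniformly in $s\ge s_0$ also has vanishing probability at the random value $\hat s$.

Proposition 1(b) now shows that, with probability tending to one, the second stage loses no mass either. Hence $R(A_\mu)\to1/2$. Part (iii) follows from (7) and Proposition 1(c).

*Part (iv).* We renormalize, which amounts to repetition with random stopping as in Liu and Talwar (2019). Let $P_{\mathcal D}$ be the law of $A_\mu(\mathcal D)$ with the mass of $\perp$ reset to $1/p$. Let $k_{\mathcal D}\ge1/p$ be its total mass, and release a draw from $P_{\mathcal D}/k_{\mathcal D}$. For neighbors we have $P_{\mathcal D}(\mathcal O)\le e^\varepsilon P_{\mathcal D'}(\mathcal O)+\delta$ and $k_{\mathcal D'}\le e^\varepsilon k_{\mathcal D}+\delta$. Therefore
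$$\frac{P_{\mathcal D}(\mathcal O)}{k_{\mathcal D}}\le\frac{e^\varepsilon P_{\mathcal D}(\mathcal O)+\delta}{k_{\mathcal D'}}\le e^{2\varepsilon}\frac{P_{\mathcal D'}(\mathcal O)}{k_{\mathcal D'}}+(1+e^\varepsilon)p\,\delta.$$
The last term is still exponentially small. Equivariance is preserved, as is the law of a reply given $\mathcal D$. The reply probability of $A_\mu$ given $\mathcal D$ is at most $1/2$ and has mean tending to $1/2$, so it converges to $1/2$ in probability. The new reply probability thus tends to one, and (iii) persists. ∎

### Proof of Corollary 1

The second claim is Theorem 3. For the first, note that $\varepsilon^*((p-1)/n)/\varepsilon^*(p/n)\to1$. In Theorem 1, both $e^\varepsilon$ and $1/a$ stay bounded, and $\Delta\ge a\{\varepsilon^*((p-1)/n)-\varepsilon\}\ge c'p/n$ for some $c'>0$ and large $p$. Hence $R^*=O\{\delta(n/p)\log(en/p)\}\to0$. ∎

### Proof of Theorem 4

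Let $\mathcal G$ be the set of data sets on which $A$ replies with probability at least $e^{-\varepsilon}$. It is invariant, and Markov's inequality gives
$$\omega:=\mathbb P(\mathcal D\notin\mathcal G)\le\frac{1-R(A)}{1-e^{-\varepsilon}}.$$
Outside $\mathcal G$, redefine $S=(X^TX)^{-1}$. Then $S(XB,y)=B^{-1}S(X,y)B^{-T}$ for all designs of full rank. Write $S=S(\mathcal D)$, $S'=S(\mathcal D')$ and $\xi=6\varepsilon/z_0^2$. We may assume that $\xi<1$ and $6\omega<1$, since otherwise there is nothing to prove.

Suppose that $\mathcal D,\mathcal D'\in\mathcal G$, and that $c^2=w^TSw/w^TS'w<1$ for some $w$. Consider the set of replies
$$\mathcal O=\big\{b:\ |w^T(b-T(\mathcal D))|>z_0\sqrt{w^TSw}\big\}.$$
Its probability under $A(\mathcal D)$ is at most $\delta/\varepsilon$. Under $A(\mathcal D')$ it is at least
$$e^{-\varepsilon}\,\mathbb P(|Z|>cz_0)\ge e^{-\varepsilon}e^{(1-c^2)z_0^2/2}\,\delta/\varepsilon,$$
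because $e^{z^2/2}\mathbb P(|Z|>z)$ decreases in $z\ge0$. Privacy gives $e^{(1-c^2)z_0^2/2}\le e^\varepsilon(e^\varepsilon+\varepsilon)\le e^{3\varepsilon}$. Hence $S\succeq(1-\xi)S'$, and by symmetry $S'\succeq(1-\xi)S$.

The variable $x_i^TS'x_i/\operatorname{tr}S'$ has mean one and second moment at most three, because $x_i$ is independent of $S'$. Restricting to $\mathcal D,\mathcal D'\in\mathcal G$ and using the Cauchy–Schwarz inequality, we get
$$\mathbb E\frac{x_i^TSx_i}{\operatorname{tr}S}\ge(1-\xi)^2(1-\sqrt{6\omega})\ge1-2\xi-\sqrt{6\omega}.\tag{8}$$

In the notation of Lemma 1, $S=M^{-1/2}S(U,y)M^{-1/2}$. Write the spectral decomposition of $S(U,y)/\operatorname{tr}S(U,y)$ as $\sum_l\pi_le_le_l^T$. By convexity,
$$\sum_j\frac{x_j^TSx_j}{\operatorname{tr}S}=\Big(\sum_l\pi_l\,e_l^TM^{-1}e_l\Big)^{-1}\le\sum_l\frac{\pi_l}{e_l^TM^{-1}e_l}.$$
The pairs $(\pi_l,e_l)$ are independent of $M$, so the right side has mean $n-p+1$. The left side of (8) is therefore at most $1-(p-1)/n$. ∎

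### Proof of Theorem 5

Let $k=\lfloor p/2\rfloor$. On a reply, draw $k$ independent vectors, either from the centered normal law with the released covariance or uniformly from the released set. The resulting matrix is $(\varepsilon,\delta)$-differentially private and satisfies the hypotheses of Lemma 1.

Apply (3), conditionally on the data, to $f=(k-\|Px_i\|^2)\mathbf 1\{\text{reply}\}$, which is bounded by $k+\|x_i\|^2$. By Lemma 1, its mean under $\mathcal D$ is $R(A)k(p-k)/n$. Under $\mathcal D'$ it has mean zero and $\mathbb E|f|\le R(A)\sqrt{2k}$. Therefore
$$R(A)\big\{k(p-k)-n(e^\varepsilon-1)\sqrt p\big\}\le3np\delta.$$
Since $k(p-k)\ge2p^2/9$, the term in braces is at least $p^2/9$. ∎

## Appendix B: stability under deletions

Fix $\kappa$ and $\eta$. Let $I=\{1,\dots,\ell\}$ index independent records from the standard model, where $p\to\infty$ and $p/\ell\to h$. Write $\mathcal J=\{J\subseteq I:|J|\ge m\}$ and $W_{J,s}=\int w_{J,s}(b)\,db$.

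**Proposition 1.** There are positive constants $\alpha,c_0,C_0,C_1$, depending only on $(\kappa,\eta)$, such that the following hold with $s_0=C_1\sqrt{\log p}$.

(a) With probability tending to one, $c_0\le\hat\sigma_I\le C_0$, and $\hat\sigma_I\le e^{\eta|I\setminus J|}\hat\sigma_J$ for all $J\in\mathcal J$.

(b) $\inf_{s\ge s_0}\mathbb P\big(W_{I,s}\ge\tau_2^{|I\setminus J|}W_{J,s}\text{ for all }J\in\mathcal J\big)\to1$.

(c) If $b$ has density $w_{I,s}/W_{I,s}$, then $\|b\|/s\to1$ in probability, uniformly in $s\ge s_0$.

We use two standard facts about a probability measure $\nu\propto e^{-U}$ with $U$ $\lambda$-strongly convex. The inequality of Brascamp and Lieb (1976) gives
$$\operatorname{Var}_\nu f\le\operatorname{Lip}(f)^2/\lambda.\tag{9}$$
The logarithmic Sobolev and transportation inequalities (Otto and Villani, 2000) give, for $\tilde\nu\propto e^{-\tilde U}$ and the quadratic Wasserstein distance $d_2$,
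$$d_2(\nu,\tilde\nu)^2\le\lambda^{-2}\int\|\nabla U-\nabla\tilde U\|^2\,d\tilde\nu.\tag{10}$$
Let $\bar v(\nu)$ be the mean of $\nu$, and let $r(\nu)=\int\|v-\bar v(\nu)\|\,d\nu$ be its *radius*. Both are 1-Lipschitz with respect to $d_2$.

*Proof of Proposition 1.* We take $\alpha\le(1-h)/2$. No constant below depends on $\alpha$, which is fixed last. Lemmas 2 and 3 follow the proof.

**Step 1: union bounds.** For large $p$, each $J\in\mathcal J$ has $|I\setminus J|\le2\alpha\ell$, so $|\mathcal J|\le(e/2\alpha)^{2\alpha\ell}$. Events of probability $O(e^{-cp})$ can therefore be excluded simultaneously for all $J\in\mathcal J$ and $i\in I$, once $\alpha$ is small in terms of $c$.

Suppose next that each $J\in\mathcal J\setminus\{I\}$ is assigned a variable $Y_J\sim\chi^2_{|I\setminus J|}$. Since $\mathbb P(\chi_j^2>x)\le2^{j/2}e^{-x/4}$,
$$\mathbb P\big(Y_J>12|I\setminus J|\log p\text{ for some }J\big)\le\sum_{j\ge1}(\sqrt2\,\ell/p^3)^j\to0.\tag{11}$$

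Call $J$ *regular* if all singular values of the $|J|\times(p+1)$ matrix $(X_J,y_J)$ lie in $[c_0\sqrt p,C_0\sqrt p]$. The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Here $(1+h)/(2h)\le|J|/p\le2/h$. For suitable $c_0,C_0$ and small $\alpha$, all $J\in\mathcal J$ are thus regular with probability tending to one.

**Step 2: proof of (a).** Regularity gives $c_0\le\hat\sigma_J\le C_0$. Deleting a record has the same effect on the residual sum of squares as adding its indicator as a regressor. Hence $p(\hat\sigma_I^2-\hat\sigma_J^2)\sim\chi^2_{|I\setminus J|}$. By (11), with probability tending to one,
$$\frac{\hat\sigma_I^2}{\hat\sigma_J^2}\le1+\frac{12|I\setminus J|\log p}{c_0^2\,p}\le e^{2\eta|I\setminus J|}\qquad\text{for all }J\in\mathcal J.$$

**Step 3: comparison of the pseudo-posteriors.** In the variable $v=b/s$, let
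$$\nu_{J,s}(dv)\propto\exp\Big\{-\sum_{i\in J}\rho(x_i^Tv-y_i/s)\Big\}dv.$$
Let $\nu_J$ be the same measure with $y$ replaced by $0$. It is symmetric, so its mean is zero. The derivative $\rho'$ vanishes at $0$ and is Lipschitz with constant $K=2(\eta+\eta^{-1})$. For regular $J$, both potentials are $\lambda$-strongly convex with $\lambda=2\eta c_0^2p$. By (10),
$$d_2(\nu_{J,s},\nu_J)\le K\|X_J\|\,\|y_J\|/(\lambda s)\le C/s.\tag{12}$$
If $I$ is also regular, then (10) and (9) give
$$d_2(\nu_I,\nu_J)^2\le\frac{K^2\|X_I\|^2}{\lambda^2}\sum_{i\in I\setminus J}\int(x_i^Tv)^2d\nu_J\le\frac{K^2\|X_I\|^4\,|I\setminus J|}{\lambda^3}\le C\frac{|I\setminus J|}p.\tag{13}$$

**Step 4: the radius, and proof of (c).** Let $f(z)=-zg'(z)$. Both $f$ and $g$ are bounded and Lipschitz, and Gaussian integration by parts gives $\mathbb Ef(rZ)=G(r)H(r)$. Integration by parts under $\nu_I$ gives
$$p=\sum_{i\in I}\int(x_i^Tv)\,\rho'(x_i^Tv)\,d\nu_I=\sum_{i\in I}\frac{\int f(x_i^Tv)\,d\nu_{I\setminus\{i\}}}{\int g(x_i^Tv)\,d\nu_{I\setminus\{i\}}}.$$
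The measure $\nu_{I\setminus\{i\}}$ and the event that $I\setminus\{i\}$ is regular are independent of $x_i$. Write $r_I=r(\nu_I)$. By Lemma 3, a union bound and (13), the numerators equal $G(r_I)H(r_I)+o_P(1)$ and the denominators equal $G(r_I)+o_P(1)$, uniformly in $i$.

When $I$ is regular, (9) gives $r_I\le\sqrt{p/\lambda}=O(1)$, so $G(r_I)$ is bounded away from zero. It follows that $H(r_I)=p/\ell+o_P(1)=H(1)+o_P(1)$. Lemma 2 then shows that $r_I\to1$ in probability.

By (12), $\|\bar v(\nu_{I,s})\|\le C/s$ and $|r(\nu_{I,s})-r_I|\le C/s$. By (9), the variance of $\|v-\bar v(\nu_{I,s})\|$ is at most $1/\lambda$. This proves (c).

**Step 5: adding one record.** Let $L=\operatorname{Lip}(g)$, and fix $\xi>0$ with $3L\xi\le(1-e^{-\eta})G(1)$. Fix $s\ge s_0$; the probability bounds below are uniform in $s$. Call $J$ *good* if it is regular and $|r(\nu_{J,s})-1|\le\xi$. This property depends only on the records in $J$. By Step 4, (12) and (13), all $J\in\mathcal J$ are good with probability tending to one, provided $\alpha$ is small.

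For $i\notin J$ write $\bar v=\bar v(\nu_{J,s})$ and
$$z=x_i^T(v-\bar v),\qquad e_{J,i}=y_i/s-x_i^T\bar v,\qquad\Gamma_{J,i}=\int g(z)\,d\nu_{J,s}.$$
The function $G$ is $L$-Lipschitz. For large $p$, Lemma 3 therefore gives
$$\mathbb P\{J\text{ is good and }\Gamma_{J,i}<e^{-\eta}G(1)\}\le2e^{-\lambda\xi^2/2}.$$
We now fix $\alpha$ small enough for all the preceding requirements and for a union bound over these events. With probability tending to one, $\Gamma_{J,i}\ge e^{-\eta}G(1)$ for all $J\in\mathcal J$ and all $i\notin J$.

We have $W_{J\cup\{i\},s}/W_{J,s}=\int g(z-e_{J,i})\,d\nu_{J,s}$ and $\rho(z-e)\le\rho(z)-e\rho'(z)+Ke^2/2$. Apply Jensen's inequality under the probability measure $g(z)\,d\nu_{J,s}/\Gamma_{J,i}$, and use $|\rho'g|\le L$. This gives
$$\log\frac{W_{J\cup\{i\},s}}{W_{J,s}}\ge\log\Gamma_{J,i}-\frac{L|e_{J,i}|}{\Gamma_{J,i}}-\frac K2e_{J,i}^2\ge\log G(1)-2\eta-C_2e_{J,i}^2\tag{14}$$
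for a constant $C_2$.

**Step 6: proof of (b).** For $J\in\mathcal J$, add the missing indices $i_1<\dots<i_j$ in order, obtaining $J=J_0\subset\dots\subset J_j=I$. Given the records in $J_{l-1}$, the variable $e_l=e_{J_{l-1},i_l}$ is centered normal with variance $s^{-2}+\|\bar v(\nu_{J_{l-1},s})\|^2$. The standardized variables are therefore independent $N(0,1)$, and the sum of their squares is $\chi_j^2$.

When all sets in $\mathcal J$ are regular, (12) bounds these variances by $C_3/s^2$. By (11), with probability tending to one,
$$\sum_{l=1}^je_l^2\le\frac{12C_3\,j\log p}{s^2}\qquad\text{for all }J\in\mathcal J.$$
Take $C_1^2=12C_2C_3/\eta$, so that $C_2\sum_le_l^2\le\eta j$. Summing (14) along the chain gives
$$\log(W_{I,s}/W_{J,s})\ge j\{\log G(1)-3\eta\}=j\log\tau_2.\qquad∎$$

**Lemma 2.** The function $H$ is continuous and strictly increasing on $[0,\infty)$, with $H(0)=0$ and $H<1$.

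*Proof.* Only monotonicity needs an argument. For $r'>r\ge0$, the function $\rho(r'z)-\rho(rz)$ is strictly increasing in $|z|$, because $\rho'$ is positive and increasing on $(0,\infty)$. The densities proportional to $g(r'z)\varphi(z)$ and $g(rz)\varphi(z)$ thus have a likelihood ratio that is strictly decreasing in $|z|$. The first has the strictly smaller second moment. ∎

The last lemma is a quantitative form of Sudakov's (1978) theorem on typical projections.

**Lemma 3.** Let $\nu$ satisfy (9), let $f$ be $L$-Lipschitz, and let $x\sim N(0,I_p)$. For every $\xi>0$,
$$\mathbb P\Big\{\Big|\int f\big(x^T(v-\bar v(\nu))\big)\,d\nu-\mathbb Ef\big(r(\nu)Z\big)\Big|>L(\xi+\lambda^{-1/2})\Big\}\le2e^{-\lambda\xi^2/2}.$$

*Proof.* By (9) applied to linear functions, the integral is an $L\lambda^{-1/2}$-Lipschitz function of $x$. Its mean is $\int\mathbb Ef(\|v-\bar v\|Z)\,d\nu$. This differs from $\mathbb Ef(r(\nu)Z)$ by at most $L\int\big|\|v-\bar v\|-r(\nu)\big|\,d\nu\le L\lambda^{-1/2}$, again by (9). Gaussian concentration for Lipschitz functions completes the proof. ∎
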